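# Instance-Optimal Identity Testing with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many states a randomized finite-state machine needs to test whether an unlimited i.i.d. stream follows a given distribution $q$. We give an explicit formula, correct up to universal constant factors, for every $q$ on a finite or countable alphabet, every total variation distance $\varepsilon\le 1/10$ and every error probability $\delta\le1/3$. The upper and lower bounds hold at the same $\varepsilon$. The lower bound treats round trips between memory states as episodes and shows that the alphabet symbols must share a sensitivity budget of twice the number of states. The same budget characterizes testing in every absolute norm, up to an additive term linear in the alphabet size.

## 1 Introduction

Given a reference distribution $q$, an identity tester reads independent samples from an unknown $p$ and decides whether $p=q$ or $p$ is $\varepsilon$-far from $q$. The tester must both collect data and remember something about them. These two costs are understood to very different degrees.

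When *samples* are scarce, the cost is known almost instance by instance. The uniform distribution on $n$ symbols requires $\Theta(\sqrt n/\varepsilon^2)$ samples [15, 18]. For general $q$, Valiant and Valiant [18] showed that $\sqrt n$ is replaced by the $2/3$-quasinorm of $q$ with its largest entry and a small tail removed.

When *memory* is scarce, the standard model is that of Hellman and Cover [11]. The stream is infinite, the tester is a time-invariant machine, and the cost is its number of states (see the survey [4]). Berg, Ordentlich and Shayevitz [3] proved that uniformity testing takes $\Omega(n+1/\varepsilon)$ and $O(n\log n/\varepsilon)$ states, and left the gap open. Goldreich's reduction [10] extends their upper bound to any $q$ on $n$ symbols. To our knowledge, no bound adapted to the individual $q$ was available.

In this paper, we solve the problem for every $q$. Sort $q_1\ge q_2\ge\cdots$, and write $L=\log(1/\delta)$ and $\gamma_m=\varepsilon-\sum_{i>m}q_i$. Up to universal constant factors, the optimal number of states is

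$$
\Psi(q,\varepsilon,\delta)=\min_{m\ge1:\ \gamma_m>0}\left\{m+\frac{\sqrt L}{\gamma_m}\Big(\sum_{i=2}^m q_i^{2/3}\Big)^{3/2}+\frac{L}{\log\big(1+\gamma_m/(1-q_1)\big)}\right\}. \tag{1}
$$

For uniform $q$, this is of order $n+(\sqrt{nL}+L)/\varepsilon$, which closes the gap of [3] for randomized machines.

The main difficulty is that the probabilities in $q$ may occupy arbitrarily many scales, and a machine might reuse the same states for all of them. We rule out such savings by assigning each symbol a *load*, defined from the mean lengths of round trips in the machine (Section 3). The loads control every order of the machine's steady-state response to a change of input distribution, and their sum is less than twice the number of states (Section 4).

Conversely, we build a machine that divides its states among the symbols in any prescribed proportions. Optimizing the division gives (1) (Section 5). The same two tools apply to arbitrary absolute norms (Section 6).

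## 2 Preliminaries

Logarithms are natural, and $c,C$ denote positive universal constants. We assume $0<\delta\le1/3$ throughout, so $L>1$.

**Finite-state testers.** An $S$-state machine has an initial state $s_0$, a set $\mathcal A$ of accepting states, and a stochastic $S\times S$ matrix $K_i$ for each symbol $i$. On reading $i$ in state $u$, it moves to $v$ with probability $K_i(u,v)$. Under an i.i.d. stream with law $p$, its state $M_t$ is a Markov chain with matrix $P_p=\sum_i p_iK_i$. As in [3], define

$$
\operatorname{acc}(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[M_t\in\mathcal A].
$$

An *alternative* is a distribution $p$ with $d_{\rm TV}(p,q)=\sum_i(q_i-p_i)_+>\varepsilon$. A *tester* satisfies $\operatorname{acc}(q)\ge1-\delta$, and $\operatorname{acc}(p)\le\delta$ for every alternative. Let $S^*(q,\varepsilon,\delta)$ be the least number of states of a tester.

**Reference distribution.** We sort $q$ in decreasing order and pad it with zeros if necessary. Set

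$$
\mu=1-q_1,\qquad \tau_m=\sum_{i>m}q_i,\qquad \gamma_m=\varepsilon-\tau_m,\qquad N_m=\Big(\sum_{i=2}^m q_i^{2/3}\Big)^{3/2}.
$$

We assume $\mu>0$. A point mass is tested with two states, by rejecting forever once another symbol appears.

**Episodes and steady state.** For a process made of repeated episodes, the mean reward per episode equals the steady-state reward times the mean episode length. We use the following form of this identity. See Aldous and Fill [1, Proposition 2.3] for Markov chains and Huang [12, Theorem 4] for episodic learning processes.

**Proposition 1.** *Let an irreducible finite chain in continuous time have generator $Q$ and stationary law $\pi$. Let $T$ be a stopping time of finite mean at which the chain is back at its starting state. The expected time spent at any state $v$ before $T$ is $\pi(v)\,\mathbb E T$.*

Indeed, Dynkin's formula shows that the vector $o$ of expected occupation times satisfies $oQ=0$.

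**Random signs.** The next fact combines the inequality $\mathbb EZ^2\le2(\mathbb EZ)^2$ of Latała and Oleszkiewicz [13] with the Paley–Zygmund inequality.

**Proposition 2.** *Let $Z=\|\sum_i s_iv_i\|$, where the $s_i$ are finitely many independent uniform signs and the $v_i$ lie in a normed space. Then $\Pr[Z\ge\mathbb EZ/2]\ge1/8$.*

## 3 Modeling a tester with round trips

For lower bounds we use only symbols in the support of $q$. A *rate vector* is a summable nonnegative vector $x$ with the same support as $q$. It defines a continuous-time chain with generator

$$
Q_x=\sum_i x_i(K_i-I).
$$

Call the machine *irreducible* if $Q_q$ is irreducible. Every $Q_x$ then has a unique stationary law $\pi_x$. This law is unchanged when $x$ is rescaled, and it is the stationary law of $P_x$ when $x$ is a distribution. Define the steady-state log-odds

$$
F(x)=\log\frac{\pi_x(\mathcal A)}{\pi_x(\mathcal A^c)},
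$$

with the convention $F\equiv0$ if all states accept.

**Lemma 1.1.** (Testers can be made irreducible.) *Suppose an $S$-state tester exists, and let $0<\alpha<1$. There is an irreducible machine with at most $S$ states such that $F(q)-F(p)\ge L/2$ for every alternative $p\ge\alpha q$ with the same support as $q$. This holds for any choice of the set of alternatives.*

*Proof idea:* Reset the machine with a small probability at every step. The resulting steady state approaches the original limiting law uniformly over these $p$. See Appendix A.1. ∎

A *round trip* between distinct states $u$ and $v$ is an episode that starts at $u$, reaches $v$, and ends on the next return to $u$. Let $R_x(u,v)$ be its mean length under $Q_x$, also called the commute time. It is symmetric in $u$ and $v$.

**Definition 1.** *The **load** of symbol $i$ at rate vector $x$ is*

$$
w_i(x)=x_i\sum_{u\ne v}\pi_x(u)K_i(u,v)R_x(u,v).
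$$

Each transition caused by $i$ is thus counted by its steady-state frequency times the length of a round trip between its endpoints. A rare transition can carry a substantial load if the machine has no other quick way to make that trip.

## 4 Memory is a budget shared by the symbols

**Lemma 1.2.** (The total load is bounded.) *For an irreducible $S$-state machine and every rate vector $x$, we have $\sum_iw_i(x)\le2(S-1)$.*

*Proof idea:* This is a nonreversible form of Foster's network theorem [9, 17]. Each round-trip time is at most an effective resistance of the symmetrized chain, and the weighted sum of those resistances counts dimensions. See Appendix A.2. ∎

The following theorem shows that the loads govern the whole perturbation series. Its constants do not depend on mixing times or on the smallest stationary probability.

**Theorem 1.** *Consider an irreducible machine and a rate vector $x$. Let $\tilde x_i=x_i(1+z_i)$, where $z$ is bounded and $z_i>-1$. Suppose that*

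$$
\omega=\sum_iw_i(x)|z_i|<1.
$$

*Call a factor **regular** if it has the form $1+\sum_{j\ge1}a_j(z)$, where $a_j$ is homogeneous of degree $j$ and $|a_j(z)|\le\omega^j$. Then:*

1. *There is a positive multiple $\tilde\pi$ of $\pi_{\tilde x}$ such that, for every nonempty set $A$ of states, $\tilde\pi(A)$ equals $\pi_x(A)$ times a regular factor.*
2. *If $z_i=0$, then $w_i(\tilde x)$ equals $w_i(x)$ times a regular factor.*

*Consequently, for every bounded $z$, the derivatives of $F$ at $t=0$ along the line $x_i(1+tz_i)$ satisfy*

$$
|F'|\le2\omega,\qquad |F''|\le6\omega^2. \tag{2}
$$

*Proof idea:* By Proposition 1, a round trip between $a$ and $b$ spends expected time $\pi(v)R(a,b)$ at $v$. This bounds how much the choice between starting at $a$ and starting at $b$ can affect an occupation time. One step of the perturbation series therefore has norm at most $\omega$ when entries are measured relative to $\pi$. See Appendix A.3. ∎

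## 5 Implications for total variation

### 5.1 A machine with a prescribed allocation

**Lemma 2.1.** *Let $B_1,\dots,B_r$ be sets of symbols with $q(B_j)>0$, and let $k_1,\dots,k_r$ be positive integers. There is a machine with $3+3\sum_jk_j$ states such that*

$$
\operatorname{acc}(p)=\left(1+\delta\prod_{j=1}^r\cosh\Big(k_j\log\frac{p(B_j)}{q(B_j)}\Big)\right)^{-1}, \tag{3}
$$

*where the value is $0$ if some $p(B_j)=0$.*

*Proof idea:* The machine repeats episodes until one succeeds. An accepting episode must see $k_j$ consecutive symbols from each $B_j$. A rejecting episode, for each $j$, either skips $B_j$ or must see $2k_j$ such symbols. The ratio of the two success probabilities factorizes. See Appendix A.4. ∎

This machine accepts $q$ with probability at least $1-\delta$. It accepts $p$ with probability at most $\delta$ whenever the product in (3) is at least $e^{2L}$.

### 5.2 No machine does better

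We call the first $m$ symbols the *head* and the others the *tail*. The first step is to show that a small machine cannot monitor the tail, so it must resolve the head at the finer accuracy $\gamma_m$.

**Lemma 2.2.** *Suppose an $S$-state tester exists for $\varepsilon\le1/10$. Put $m=2S$ and $\gamma=\gamma_m$. Then $\gamma>0$. Moreover, some irreducible machine with at most $S$ states satisfies $F(q)-F(p)\ge L/2$ for every distribution $p\ge q/10$ that has the support of $q$ and obeys*

$$
\sum_{i\le m}(q_i-p_i)_+\ge3\gamma. \tag{4}
$$

*Proof idea:* Stationarity imposes only $S-1$ linear conditions on the input law. Almost all tail mass can therefore be moved onto $S$ symbols without changing the steady state. Together with (4), this produces an alternative. See Appendix A.5. ∎

**Lemma 2.3.** *In the setting of Lemma 2.2,*

$$
\frac{L}{\log(1+\gamma/\mu)}\le CS\qquad\text{and}\qquad\frac{\sqrt L\,N_m}{\gamma}\le CS.
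$$

*Proof idea:* The first inequality follows from the bound on $F'$. For the second, maximize $F$ plus a convex quadratic over a box around $q$ with radii proportional to $q_i^{2/3}$. Most of the box's width belongs to symbols of small load, by Lemma 1.2. By (2), at most one such coordinate can be interior at the maximizer. The maximizer is therefore far from $q$, although its log-odds cannot be much lower. See Appendix A.6. ∎

**Theorem 2.** (Instance-optimal memory complexity.) *For every distribution $q$ that is not a point mass, every $0<\varepsilon\le1/10$ and every $0<\delta\le1/3$,*

$$
c\,\Psi(q,\varepsilon,\delta)\le S^*(q,\varepsilon,\delta)\le C\,\Psi(q,\varepsilon,\delta).
$$

*Proof idea:* Lemmas 2.2 and 2.3 bound all three terms of (1) at $m=2S$. For the upper bound, apply Lemma 2.1 to the complement of symbol $1$ and to the singletons $2,\dots,m$. See Appendix A.7. ∎

Table 1 evaluates (1) for several references.

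| Reference $q$ | Order of $S^*$ |
|---|---|
| Uniform on $n$ symbols | $n+(\sqrt{nL}+L)/\varepsilon$ |
| $q_i\propto i^{-a}$ on $\mathbb N$, with fixed $a>1$ | $\varepsilon^{-\max\{1,\,1/(a-1)\}}$ |
| $q_i\propto i^{-3/2}$ on $n$ symbols, with $\varepsilon\le1/n$ | $(\log n)^{3/2}/\varepsilon$ |
| Two equal atoms, plus mass $\varepsilon-\gamma>0$ spread evenly over at least $\gamma^{-2}$ symbols | $1/\gamma$ |

*Table 1: Consequences of Theorem 2. The last three rows take $\delta=1/3$, and constants in the second row depend on $a$.*

The third row shows costs accumulating over $\log n$ scales. The fourth shows why $\gamma_m$ cannot be replaced by $\varepsilon$: two symbols cover all but $\varepsilon$ of the mass, yet the memory needed is unbounded at fixed $\varepsilon$.

## 6 Implications for other norms

A norm on $\mathbb R^n$ is *absolute* if it is invariant under sign changes of coordinates. For such a norm and a positive distribution $q$ on $n$ symbols, define

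$$
\Lambda(q)=\inf\Big\{\sum_i k_i:\ k_i\ge0,\ \ \|d\|^2\le\sum_i k_i^2\,\frac{d_i^2}{q_i^2}\ \text{ for all }d\in\mathbb R^n\Big\}.
$$

Let $S^*_{\|\cdot\|}(q,\varepsilon)$ be the least number of states when $\delta=1/3$ and the alternatives are those $p$ with $\|p-q\|>\varepsilon$.

**Theorem 3.** *For every absolute norm, every $q$ with $0<q_i\le1/2$ for all $i$, and every $\varepsilon>0$,*

$$
c\,\frac{\Lambda(q)}{\varepsilon}-n\ \le\ S^*_{\|\cdot\|}(q,\varepsilon)\ \le\ C\Big(n+\frac{\Lambda(q)}{\varepsilon}\Big).
$$

*Proof idea:* Lemma 2.1 gives the upper bound. For the lower bound, perturb the symbols one at a time with random signs. Part 2 of Theorem 1 prevents the machine from quickly shifting its load to the symbols not yet perturbed. The loads at $q$, increased by one and rescaled, must therefore be feasible for $\Lambda(q)$. See Appendix A.8. ∎

For $\ell_r$ with $1\le r\le2$, Hölder's inequality gives $\Lambda(q)=\|q\|_{2r/(2+r)}$. For $2\le r\le\infty$, we get $\Lambda(q)=1$. For the norm $(\sum_i d_i^2/q_i)^{1/2}$ of the $\chi^2$ distance, we get $\Lambda(q)=\sum_i\sqrt{q_i}$.

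## 7 Discussions

At constant confidence and with $\gamma_m$ of order $\varepsilon$, the middle term of (1) is $\varepsilon$ times the main term in the sample complexity of [18]. The upper and lower bounds of [18] truncate $q$ at different multiples of $\varepsilon$, which can leave a large gap [5]. Theorem 2 has no such gap because Lemma 2.2 accounts for the tail up to an error of order $\gamma_m$.

The closest earlier work is [3]. Lemma 2.2 refines its linear-algebraic argument for $\Omega(n)$ states, and Lemma 2.1 builds on its races between runs of symbols. The first inequality in Lemma 2.3 is essentially the Hellman–Cover bound [11]. Perturbation series for stationary laws go back to Schweitzer [16], and Cho and Meyer [7] measured sensitivity through passage times. Pushing a point to the boundary of a box resembles the Beck–Fiala argument [2], while random-sign alternatives and the $q_i^{2/3}$ profile come from [15, 18]. Our contribution is to control the entire perturbation series by symbol loads with a linear total budget, and to show that this constraint is tight for every reference.

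Other work studies trade-offs between samples and bits of memory for time-varying algorithms [6, 8], or finite-state testing against adaptively chosen samples [14].

Our upper bounds use randomized transitions, and their decision times can be exponential in the number of states or worse. We do not determine the instance-wise cost of determinism or of a deadline. Theorem 3 also leaves an additive gap of order $n$ for general norms.

## Broader Impacts

This work is theoretical. Its lower bounds limit what a small monitoring device can detect, however long it runs. The matching machines are too slow to recommend for deployment as they stand.

## Appendix A: Complete Proofs

### A.1 Lemma 1.1

Delete the states that cannot be reached from $s_0$ under $q$. For $0<\eta<1$, replace each $K_i$ by $(1-\eta)K_i+\eta\mathbf 1e_{s_0}^{\top}$. The new machine is irreducible. Its stationary law under $p$ is row $s_0$ of $\eta(I-(1-\eta)P_p)^{-1}$.

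For $p=q$ and for all alternatives in the lemma, $P_p$ belongs to the compact set

$$
\mathcal P=\{P\text{ stochastic}:\ P\ge\alpha P_q,\ \ P(u,v)=0\text{ whenever }P_q(u,v)=0\}.
$$

All matrices in $\mathcal P$ have the same recurrent classes. Their class-wise stationary laws and absorption probabilities solve nonsingular linear systems. Hence the Cesàro limit $\Pi=\Pi(P)$ of the powers of $P$ is continuous on $\mathcal P$.

We have

$$
\eta(I-(1-\eta)P)^{-1}=\Pi+\eta\big(I-(1-\eta)(P-\Pi)\big)^{-1}(I-\Pi).
$$

The matrix $P-\Pi$ has spectral radius at most $1$ and does not have eigenvalue $1$. The inverse on the right therefore exists for all $(\eta,P)\in[0,1]\times\mathcal P$, and it is bounded by compactness.

Choose $\eta$ so small that all the acceptance probabilities in question change by at most $\delta/5$. Since $(1-1.2\delta)/(1.2\delta)\ge1/(2\delta)$,

$$
F(q)-F(p)\ge2L-2\log2\ge L/2.
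$$

If all remaining states accept, there is no alternative with the support of $q$, and the claim is vacuous. ∎

### A.2 Lemma 1.2

Drop the subscript $x$. For a state $v$, let $G_v(a,e)$ be the expected time spent at $e$ before hitting $v$, starting from $a$. Row $v$ and column $v$ of $G_v$ vanish. On the remaining states, $G_v$ is the inverse of the restriction of $-Q$.

Apply Proposition 1 to a round trip from $u$ to $v$. The return leg spends no time at $u$, so

$$
G_v(u,e)\le\pi(e)R(u,v),\qquad G_v(u,u)=\pi(u)R(u,v). \tag{5}
$$

Splitting a trajectory from $a$ at its first visit to $b$ gives $G_v(a,e)\le G_b(a,e)+G_v(b,e)$. By (5) and symmetry of $R$, for $a\ne b$,

$$
|G_v(a,e)-G_v(b,e)|\le\pi(e)R(a,b). \tag{6}
$$

Now consider the quadratic form

$$
\mathcal E(g)=\frac12\sum_{a\ne b}\pi(a)Q(a,b)(g(a)-g(b))^2=-\sum_a\pi(a)g(a)(Qg)(a),
$$

where the equality uses $\pi Q=0$. By irreducibility, $\mathcal E$ is positive definite on functions modulo constants. Let $g_1,\dots,g_{S-1}$ be an orthonormal basis for it.

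Take $g=G_v(\cdot,u)$. Then $g(v)=0$, and $-Qg$ equals the indicator of $u$ away from $v$. By (5),

$$
g(u)-g(v)=\pi(u)R(u,v),\qquad \mathcal E(g)=\pi(u)^2R(u,v).
$$

Expanding $g$ in the basis and applying Cauchy–Schwarz yields

$$
R(u,v)=\frac{(g(u)-g(v))^2}{\mathcal E(g)}\le\sum_j(g_j(u)-g_j(v))^2.
$$

Therefore

$$
\sum_iw_i=\sum_{u\ne v}\pi(u)Q(u,v)R(u,v)\le2\sum_j\mathcal E(g_j)=2(S-1).\qquad∎
$$

### A.3 Theorem 1

Fix a state $v$. Put $G=G_v$, $\Delta=Q_{\tilde x}-Q_x$ and $W=\Delta G$. For row vectors, define $\|y\|_\pi=\max_a|y(a)|/\pi(a)$. By (6),

$$
|(yW)(e)|=\Big|\sum_i x_iz_i\sum_{a\ne b}y(a)K_i(a,b)\big(G(b,e)-G(a,e)\big)\Big|\le\|y\|_\pi\,\pi(e)\,\omega.
$$

Thus

$$
\|yW\|_\pi\le\omega\|y\|_\pi. \tag{7}
$$

**Part 1.** Define $\tilde\pi=\sum_{j\ge0}\pi W^j$, so that $\tilde\pi=\pi+\tilde\pi\Delta G$.

Any row vector $y$ with zero sum satisfies $yGQ_x=-y$. This holds away from $v$ by the definition of $G$, and at $v$ because both sides sum to zero. Taking $y=\tilde\pi\Delta$ gives $\tilde\pi Q_x=-\tilde\pi\Delta$, that is, $\tilde\pi Q_{\tilde x}=0$.

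Also $\tilde\pi(v)=\pi(v)>0$, so $\tilde\pi$ is a positive multiple of $\pi_{\tilde x}$. The matrix $W$ is linear in $z$, and (7) gives $|(\pi W^j)(A)|\le\omega^j\pi(A)$.

**Part 2.** Let $\tilde G$ be the analogue of $G$ at $\tilde x$. The resolvent identity $\tilde G=G+\tilde G\Delta G$ gives $\tilde G=\sum_{j\ge0}GW^j$. By (5) and (7), for $u\ne v$,

$$
|(GW^j)(u,u)|\le\pi(u)R(u,v)\,\omega^j=G(u,u)\,\omega^j.
$$

Hence every $G_v(u,u)$ changes by a regular factor. By (5),

$$
w_i(x)=x_i\sum_{u\ne v}K_i(u,v)G_v(u,u).
$$

When $z_i=0$, the nonnegative coefficients in this sum do not change. A weighted average of regular factors is regular, which proves Part 2.

Finally, replace $z$ by $tz$ for small $t$. At $t=0$, the logarithm of a regular factor has first derivative $a_1$ and second derivative $2a_2-a_1^2$. The change in $F$ is a difference of two such logarithms, which gives (2). ∎

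### A.4 Lemma 2.1

The machine has a start state, two absorbing decision states, and two tracks. The start state ignores its input and enters the accepting track with probability $\rho$, or the rejecting track otherwise.

Each track has stages $j=1,\dots,r$. A state in stage $j$ advances if the input lies in $B_j$ and otherwise returns to the start. Completing a track leads to its decision state.

Stage $j$ has $k_j$ states in the accepting track and $2k_j$ in the rejecting track. Put $b_j=q(B_j)^{2k_j}$. With probability $b_j/(1+b_j)$, the first state of rejecting stage $j$ ignores its input and skips that stage.

One episode ends in acceptance or rejection with respective probabilities

$$
\rho\prod_jp(B_j)^{k_j}\qquad\text{and}\qquad(1-\rho)\prod_j\frac{b_j+p(B_j)^{2k_j}}{1+b_j}.
$$

The second is always positive, so absorption occurs almost surely. Episodes are independent, and the odds of eventual rejection are therefore

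$$
\frac{1-\rho}{\rho}\ \prod_j\frac{2\sqrt{b_j}}{1+b_j}\ \prod_j\cosh\Big(k_j\log\frac{p(B_j)}{q(B_j)}\Big).
$$

Choose $\rho\in(0,1)$ so that the factor preceding the last product equals $\delta$. ∎

### A.5 Lemma 2.2

**Concentrating a tail.** Fix an irreducible machine with at most $S$ states, a distribution $p$ with the support of $q$, an index $h\ge0$, and $0<\beta<1$. We construct a distribution $\hat p$ such that:

- $\hat p_i=p_i$ for $i\le h$;
- $\hat p\ge\beta p$, and $\hat p$ has the same support as $p$;
- $\hat p_i=\beta p_i$ for all but at most $S$ indices $i>h$;
- $\pi_{\hat p}=\pi_p$.

Let $t=\sum_{i>h}p_i$. If $t=0$, take $\hat p=p$. Otherwise consider the bounded vectors $\pi_p(K_i-I)$ for supported $i>h$. Each has zero sum, so they lie in a space of dimension at most $S-1$.

The mean of a bounded random vector in finite dimension lies in the convex hull of its values. By Carathéodory's theorem, the average of these vectors with weights $p_i/t$ is a convex combination of at most $S$ of them. Call its weights $\lambda_i$, and set $\hat p_i=\beta p_i+(1-\beta)t\lambda_i$ for $i>h$. Then $\pi_pQ_{\hat p}=\pi_pQ_p=0$, as required.

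**The slack is positive.** Suppose $\tau_S>\varepsilon$, and choose $\beta$ with $(1-\beta)\tau_S>\varepsilon$. Apply Lemma 1.1 with $\alpha=\beta$, followed by the construction above with $p=q$ and $h=0$. The result satisfies $d_{\rm TV}(\hat p,q)\ge(1-\beta)\tau_S>\varepsilon$ and $F(\hat p)=F(q)$, a contradiction.

Thus $\tau_S\le\varepsilon$. With $m=2S$, it follows that

$$
\gamma\ge\tau_S-\tau_m\ge Sq_m. \tag{8}
$$

If $q_m>0$, this shows $\gamma>0$. If $q_m=0$, then $\gamma=\varepsilon>0$.

**The head must be resolved.** Take the machine from Lemma 1.1 with $\alpha=\gamma/20$. Given $p$ as in the statement, construct $\hat p$ with $h=m$ and $\beta=\gamma/2$. Then $\hat p\ge\alpha q$. By (4) and (8),

$$
d_{\rm TV}(\hat p,q)\ge3\gamma+\tau_m-Sq_m-\beta\ge\varepsilon+\gamma/2.
$$

Hence $F(q)-F(p)=F(q)-F(\hat p)\ge L/2$. ∎

### A.6 Lemma 2.3

We use the machine supplied by Lemma 2.2.

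**First inequality.** Let $J$ be the shortest initial segment of symbols with $q(J)\ge1/3$. It lies in the head, whose mass exceeds $1-\varepsilon$. Either $J=\{1\}$ or $q(J)<2/3$. In both cases $q(J^c)\ge\mu/3$.

Obtain $p$ by multiplying $q$ by $1-3\gamma/q(J)$ on $J$ and by $1+3\gamma/q(J^c)$ on $J^c$. Since $\gamma\le1/10$, we have $p\ge q/10$, and (4) holds.

Let $\theta$ be the logarithm of the second multiplier divided by the first. Then

$$
\theta\le\log(1+9\gamma/\mu)+90\gamma\le189\log(1+\gamma/\mu).
$$

Here we used $-\log(1-y)\le10y$ for $0\le y\le0.9$, and $\gamma\le2\log(1+\gamma)$.

Starting from $q$, multiply the rates on $J^c$ by $e^t$ for $0\le t\le\theta$. The endpoint is proportional to $p$. By (2) and Lemma 1.2, $|dF/dt|\le4S$ throughout. Therefore $L/2\le4S\theta$, and

$$
\frac{L\mu}{\gamma}\le\frac{L}{\log(1+\gamma/\mu)}\le1512\,S. \tag{9}
$$

**Second inequality.** Write $N=N_m$, which is positive because $q_2>0$. Hölder's inequality gives $N\le\sqrt{2S}\,\mu$.

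First suppose $N\le68\gamma\sqrt S$. Then $N/\gamma\le68\sqrt S\min\{1,\mu/\gamma\}$. By (9),

$$
LN^2/\gamma^2\le68^2\,S\,L\mu/\gamma\le CS^2,
$$

as required. Assume from now on that $N>68\gamma\sqrt S$.

Set $\nu_i=(q_i/N)^{2/3}$ for $2\le i\le m$, and set $\nu_1=\nu_2$. Then

$$
\sum_{i=2}^m\nu_i=1,\qquad \nu_1=\max_i\nu_i\ge\frac1{2S},\qquad q_i\ge N\nu_i^{3/2}.
$$

Let $E=\{i\le m:\nu_i\ge1/(8S)\}$. Since $m=2S$,

$$
\nu_1+\tfrac34\le\sum_{i\in E}\nu_i\le2.
$$

For $i\in E$, put $r_i=12\gamma\nu_i$ and $\kappa_i=8S\nu_i$. Our assumption on $N$ gives

$$
\frac{r_i}{q_i}\le\frac{12\gamma\sqrt{8S}}{N}\le\frac12.
$$

Let $\mathcal D$ consist of the distributions with $|p_i-q_i|\le r_i$ on $E$ and $p_i=q_i$ elsewhere. It is a compact polytope containing $q$, and all its members satisfy $p\ge q/2$. Choose $p\in\mathcal D$ to maximize

$$
H(p)=F(p)+25\sum_{i\in E}\kappa_i^2\,\frac{(p_i-q_i)^2}{q_i^2}.
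$$

Call $i\in E$ *free* if $|p_i-q_i|<r_i$, and *light* if $w_i(p)\le\kappa_i$. Suppose two distinct indices $i,j$ are both free and light. Then $p+t(e_i-e_j)\in\mathcal D$ for all small $|t|$. Along this line, (2) gives

$$
|F''|\le6\Big(\frac{w_i(p)}{p_i}+\frac{w_j(p)}{p_j}\Big)^2\le48\Big(\frac{\kappa_i^2}{q_i^2}+\frac{\kappa_j^2}{q_j^2}\Big).
$$

The quadratic part of $H$ has second derivative $50(\kappa_i^2/q_i^2+\kappa_j^2/q_j^2)$. Thus $H''>0$, contradicting maximality.

So at most one index is both free and light, and its $\nu$-weight is at most $\nu_1$. By Lemma 1.2, the indices that are not light have total $\nu$-weight at most $2S/(8S)=1/4$. The indices with $|p_i-q_i|=r_i$ therefore have total $\nu$-weight at least $1/2$.

It follows that $\|p-q\|_1\ge6\gamma$. Since $p-q$ is supported on the head and sums to zero, (4) holds. Lemma 2.2 and $H(p)\ge H(q)$ now give

$$
\frac L2\le F(q)-F(p)\le25\sum_{i\in E}\frac{\kappa_i^2r_i^2}{q_i^2}\le25\cdot64\cdot144\,\frac{S^2\gamma^2}{N^2}\sum_{i\in E}\nu_i.
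$$

The last sum is at most $2$, so $\sqrt L\,N/\gamma\le960\,S$. ∎

### A.7 Theorem 2

If an $S$-state tester exists, Lemma 2.2 shows that $m=2S$ is admissible in (1). Lemma 2.3 then gives $\Psi\le CS$.

For the upper bound, fix a minimizing $m$. Minimality implies $q_m>0$. Write $\gamma=\gamma_m$ and $V=\sum_{i=2}^mq_i^{2/3}$. Apply Lemma 2.1 with

$$
B_1=\{2,3,\dots\},\qquad k_1=\Big\lceil\frac{6L}{\log(1+\gamma/\mu)}\Big\rceil,
$$

and, for $2\le i\le m$,

$$
B_i=\{i\},\qquad k_i=\Big\lceil\frac{10\sqrt{LV}\,q_i^{2/3}+24Lq_i}{\gamma}\Big\rceil.
$$

Since $V^{3/2}=N_m$ and $\mu/\gamma\le1/\log(1+\gamma/\mu)$, the machine has at most $C\Psi$ states.

Let $p$ be an alternative, and suppose for a contradiction that the product in (3) is less than $e^{2L}$. Put $t_i=k_i|\log(p(B_i)/q(B_i))|$. We use the elementary bounds

$$
\log\cosh t\ge t-\log2,\qquad \log\cosh t\ge\tfrac13\min\{t^2,t\}\qquad(t\ge0). \tag{10}
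$$

If $q_1-p_1\ge\gamma/2$, concavity of the logarithm gives $t_1\ge k_1\log(1+\gamma/(2\mu))\ge3L$. This is impossible by (10). Hence $(q_1-p_1)_+<\gamma/2$.

For $2\le i\le m$, we have $(q_i-p_i)_+\le q_it_i/k_i$. Also $\sum_i\min\{t_i^2,t_i\}<6L$. Separate the indices with $t_i\le1$ from the others, and apply Cauchy–Schwarz to the first group:

$$
\sum_{i=2}^m(q_i-p_i)_+\le\sqrt{6L}\Big(\sum_{i=2}^m\frac{q_i^2}{k_i^2}\Big)^{1/2}+6L\max_{2\le i\le m}\frac{q_i}{k_i}\le\frac{\sqrt6}{10}\gamma+\frac\gamma4<\frac\gamma2.
$$

Empty sums and maxima are zero here. The tail contributes at most $\tau_m$, so $d_{\rm TV}(p,q)<\gamma+\tau_m=\varepsilon$, a contradiction. ∎

### A.8 Theorem 3

Here $L=\log3$.

**Upper bound.** Let $k$ be feasible for $\Lambda(q)$, with $\sum_ik_i\le2\Lambda(q)$. Apply Lemma 2.1 to all singletons with the integers $k_i'=\lceil3+9k_i/\varepsilon\rceil$.

Suppose the product in (3) is less than $e^{2L}$. Put $u_i=|\log(p_i/q_i)|$ and $t_i=k_i'u_i$. By (10), each $t_i<3$ and $\sum_it_i^2\le18L<20$. Thus $u_i\le1$ and $|p_i/q_i-1|\le2u_i$. Consequently,

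$$
\|p-q\|^2\le4\sum_ik_i^2u_i^2\le\frac{80}{81}\varepsilon^2,
$$

so $p$ is not an alternative. The machine is therefore a tester of the required size.

**Lower bound.** Given an $S$-state tester, apply Lemma 1.1 with $\alpha=1/2$. Set $k_i=1+w_i(q)$ and $\eta=1/100$. We claim that

$$
\sum_ik_i^2d_i^2/q_i^2\le\eta^2\quad\Longrightarrow\quad\|d\|\le8\varepsilon. \tag{11}
$$

By homogeneity and Lemma 1.2, this implies $\Lambda(q)\le800\,\varepsilon\,(n+2S)$, which proves the lower bound.

To prove (11), we may assume $d\ge0$. Put $r_i=d_i/q_i\le\eta$, and draw independent uniform signs $s_i$. Let $x^t_i=q_i(1+s_ir_i)$ for $i\le t$, and $x^t_i=q_i$ for $i>t$.

*The log-odds usually change little.* Define

$$
U_t=\sum_{j>t}r_j^2\,w_j(x^t)^2,\qquad \omega_t=r_{t+1}\,w_{t+1}(x^t).
$$

Then $U_0\le\eta^2$. Let $T$ be the first $t$ with $U_t>1/16$, or $n$ if there is none. For $t<T$, we have $\omega_t\le1/4$.

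Condition on $s_1,\dots,s_t$. Each regular factor for the next step has the form $1+s_{t+1}a+b$, where $a$ is already determined, $|a|\le\omega_t$ and $|b|\le2\omega_t^2$. Its conditional second moment is at most $1+8\omega_t^2$. Part 2 of Theorem 1 therefore gives

$$
\mathbb E[U_{t+1}\mid s_1,\dots,s_t]\le(U_t-\omega_t^2)(1+8\omega_t^2)\le U_t-\omega_t^2/2.
$$

Optional stopping yields $\mathbb EU_T+\frac12\mathbb E\sum_{t<T}\omega_t^2\le\eta^2$. In particular,

$$
\Pr[T<n]\le16\eta^2,\qquad \mathbb E\sum_{t<T}\omega_t^2\le2\eta^2.
$$

By Part 1 and the bound $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$,

$$
F(x^{t+1})-F(x^t)=s_{t+1}g_t+\xi_t\qquad(t<T).
$$

Here $g_t$ is determined by the first $t$ signs, $|g_t|\le2\omega_t$ and $|\xi_t|\le10\omega_t^2$. Orthogonality of martingale increments gives

$$
\mathbb E|F(x^T)-F(q)|\le3\eta+20\eta^2.
$$

By Markov's inequality,

$$
\Pr\big[|F(x^n)-F(q)|\ge1/2\big]\le6\eta+56\eta^2<1/8. \tag{12}
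$$

*The distribution moves far with probability at least $1/8$.* Let $\sigma=\sum_is_id_i$ and $p=x^n/(1+\sigma)$. Then $|\sigma|\le\eta$, $p\ge q/2$ and $F(p)=F(x^n)$. Moreover,

$$
p-q=\frac{Y}{1+\sigma},\qquad Y=\sum_is_id_i(e_i-q).
$$

An absolute norm is monotone in the absolute values of the coordinates. Using sign invariance, Jensen's inequality and $q_i\le1/2$,

$$
\mathbb E\|Y\|=\mathbb E\|(s_iY_i)_i\|\ge\|((1-q_i)d_i)_i\|\ge\|d\|/2.
$$

Proposition 2 now gives $\|p-q\|\ge\|d\|/8$ with probability at least $1/8$.

Combining this with (12), some choice of signs satisfies both $\|p-q\|\ge\|d\|/8$ and $F(q)-F(p)<1/2<L/2$. By Lemma 1.1, this $p$ is not an alternative. Hence $\|d\|\le8\varepsilon$, proving (11). ∎
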